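\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sa}{\mathsf{a}}
\allowdisplaybreaks

\title{Second-Order Execution of Stochastic Policies for Jump-Diffusions, with a Financial Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a stochastic feedback policy can be executed in an unknown jump-diffusion environment when states are observed, and actions changed, only on a grid of step $\Delta$. Gao, Li and Zhou proved that independent action sampling reproduces the exploratory value up to $O(\Delta)$. For smooth data we construct model-free execution rules with error $O(\Delta^2)$ on the same uniform grid. One rule covers policies on a box whose densities are bounded below. The other covers Gaussian policies whose q-function is quadratic in the action. Drift, volatility and jumps may all be controlled, and no ellipticity is required. We show that order two is optimal in both classes. We also show that, without the density bound or the quadratic structure, jumps can prevent every rule from having any order above one. Mean--variance portfolio selection is treated as an application.
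\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL), as formulated by \cite{WZZ} and developed into q-learning by \cite{JZ}, evaluates a stochastic policy through an exploratory state process, whose generator is the average of the controlled generators. \cite{GLZ} extend this theory to jump-diffusions. An agent cannot run the exploratory process. She sees the state at finitely many times and holds each action until the next one. The theory applies to her only as far as the value she obtains is close to the exploratory value.

Theorem 5 of \cite{GLZ} provides this link. If a fresh action is drawn from the policy at each grid point, the two values differ by $O(\Delta)$. For that procedure the rate is exact, for two reasons. Independent draws add noise of variance of order $\Delta$ to the state. Moreover, a held action responds to a state that is on average half a step old. Balancing the draws addresses the first error only. The second is harder to remove, because the state diffuses and jumps, within a step, according to a law that the agent does not know.

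This paper has two contributions. The first is to remove both errors. We give execution rules that use only the policy and the states observed on the grid, and whose error is $O(\Delta^2)$. Theorem~\ref{thm:box} treats smooth densities on a box that are bounded below, such as Gibbs policies with bounded scores. The coefficients may depend on the action in an arbitrary smooth way. The main device is an auxiliary variable on a product of spheres, which lets us rewrite a held action exactly as a function of the \emph{current} augmented state. Theorem~\ref{thm:gauss} treats Gaussian policies with a quadratic q-function, by an explicit moment-matching rule. Both bounds hold for every realization of the agent's randomization.

The second contribution is to identify the limits of this improvement. Order two cannot be exceeded in either class (Proposition~\ref{prop:opt}). Under the hypotheses of \cite{GLZ} alone, no model-free rule has an order above one (Theorem~\ref{thm:jump}). A better order therefore requires both a new rule and a restriction on the policy or the model. We also assume more derivatives than \cite{GLZ}, and we work on uniform grids, as their algorithms do.

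Four lines of work are closest to ours. (1) \cite{JOZ} prove first-order convergence of independent sampling for diffusions, and order $1/2$ with high probability when the sampling noise is fixed. \cite{BT} identify the limit with jumps, without a rate. \cite{PZZ} obtain errors of order $\Delta|\log\Delta|$ for optimal Gibbs policies. We know of no earlier model-free execution of order above one for such feedback policies. (2) For finite-state jump processes, \cite{ZO} compute the first-order loss of the best held policy relative to optimal unregularized feedback. Their second-order bounds for held policies use a known model and are relative to the best held policy. Our benchmark is the exploratory value of a given policy. (3) Quasi-Monte Carlo sampling across trajectories \citep{ALCCS} reduces variance rather than discretization bias. Extrapolation \citep{TT} reduces bias, but yields a signed combination of estimates rather than a control that can be run. (4) Several of our tools come from other fields. Averaging over a group by nested sequences is the idea of concatenated dynamical decoupling \citep{VKL,KL}. Symmetric ordering goes back to \cite{Strang}. Feeding back an accumulated error underlies sum-up rounding \citep{SBD}.

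Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:rules} presents the two rules. Section~\ref{sec:mv} applies the Gaussian rule to portfolio selection. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Problem Formulation and Preliminaries}\label{sec:form}

We write $y=(t,x)\in[0,T]\times\R^d$ and use $|\cdot|$ for Euclidean and Frobenius norms. Our functions are defined on products of Euclidean spaces, compact intervals and spheres. Such a function belongs to $\cC$ if it is $C^\infty$ up to the boundary, and it and each of its derivatives grow at most polynomially in the Euclidean variables. The class $\cC$ is closed under products and composition. Constants $C$ may change from line to line and never depend on the grid.

\subsection{Controlled jump-diffusions and the exploratory value}

Fix a filtration $(\mathcal F_t)$ satisfying the usual conditions. Let $W$ be an $(\mathcal F_t)$-Brownian motion and $N_1,\dots,N_\ell$ be $(\mathcal F_t)$-Poisson random measures with L\'evy measures $\nu_i$, all independent. A control $a(\cdot)$ with values in $\cA\subseteq\R^n$ drives the state
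\begin{equation}\label{eq:sde}
dX_s=b(s,X_{s-},a(s))\,ds+\sigma(s,X_{s-},a(s))\,dW_s+\sum_{i=1}^\ell\int_\R\gamma_i(s,X_{s-},a(s),z)\,\widetilde N_i(ds,dz),
\end{equation}
started at a fixed $x_0$. Put $Y_s=(s,X_s)$. The generator for a constant action $a$ is
\[
\cL^af=\partial_tf+b\cdot\partial_xf+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2f)
+\sum_i\int_\R\big(f(t,x+\gamma_i)-f(t,x)-\gamma_i\cdot\partial_xf(t,x)\big)\nu_i(dz).
\]
Let $r(y,a)$ and $h(x)$ be the running and terminal rewards, $\beta\ge0$ the discount rate and $\theta\ge0$ the temperature.

\begin{assumption}\label{as:model}
We have $b,\sigma,r,h\in\cC$ and $|b|+|\sigma|\le C(1+|x|+|a|)$. Each $\gamma_i$ is measurable, and is smooth in $(y,a)$. There are $\kappa_i\in\bigcap_{2\le p<\infty}L^p(\nu_i)$ such that, for all derivatives $\partial^\alpha$ in $(y,a)$,
\[
|\gamma_i|\le C(1+|x|+|a|)\kappa_i(z),\qquad|\partial^\alpha\gamma_i|\le C_\alpha(1+|x|+|a|)^{C_\alpha}\kappa_i(z).
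\]
\end{assumption}

Degenerate volatility and jumps of infinite variation are allowed. A stochastic policy is a family of densities $\bpi(\cdot|y)$ on $\cA$. Its exploratory state process has generator $\int\cL^af(y)\bpi(a|y)\,da$.

\begin{assumption}\label{as:value}
We have $\log\bpi\in\cC$, and there is $J\in\cC$ such that $q(y,a):=\cL^aJ(y)+r(y,a)-\beta J(y)$ satisfies
\begin{equation}\label{eq:pide}
\int_\cA\big(q(y,a)-\theta\log\bpi(a|y)\big)\bpi(a|y)\,da=0,\qquad J(T,\cdot)=h.
\end{equation}
\end{assumption}

By the Feynman--Kac formula \citep[Lemma 4]{GLZ}, $J$ is the exploratory value function of $\bpi$ and $q$ is its q-function. Our proofs use only \eqref{eq:pide}. As in \cite{GLZ}, regularity of the solution of the linear equation is a hypothesis.

\subsection{Execution on a grid}

Let $\Delta=T/K$, $t_k=k\Delta$, $x_k=X_{t_k}$, $y_k=(t_k,x_k)$ and $\E_k=\E[\,\cdot\,|\mathcal F_{t_k}]$. A \emph{grid control} has $a(s)=a_k$ on $(t_k,t_{k+1}]$, where $a_k$ is $\mathcal F_{t_k}$-measurable and has moments of all orders. Its error is
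\[
\cE_K:=\E\Big[\int_0^Te^{-\beta s}\big(r(Y_s,a(s))-\theta\log\bpi(a(s)|Y_s)\big)ds+e^{-\beta T}h(X_T)\Big]-J(0,x_0).
\]

\begin{definition}
An execution rule is \emph{model-free} if it computes $a_k$ from $\bpi$, the grid, the states $x_0,\dots,x_k$, and possibly random numbers independent of $(W,N_1,\dots,N_\ell)$. It has no access to $b,\sigma,\gamma_i,\nu_i,r,h$ or $J$.
\end{definition}

\emph{Independent sampling} draws $a_k\sim\bpi(\cdot|y_k)$ with fresh randomness. Theorem 5 of \cite{GLZ} is the bound $|\cE_K|\le C\Delta$ for this rule. We shall need the following standard estimates.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{as:model} hold, and consider a grid control with $|a_k|\le C(1+|x_k|)$. Let $p\ge2$, and let $f(y,w)\in\cC$, where $w$ is a parameter.
\begin{enumerate}
\item[(i)] The function $(y,a,w)\mapsto\cL^af(y,w)$ belongs to $\cC$.
\item[(ii)] $\E_k\sup_{s\ge t_k}|X_s|^p\le C(1+|x_k|^p)$.
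\item[(iii)] Let $w$ be $\mathcal F_{t_k}$-measurable with $|w|\le C(1+|x_k|)$. Then $f(Y_s,w)-\int_{t_k}^s\cL^{a(u)}f(Y_u,w)\,du$ is a martingale on $[t_k,T]$. The increment $\delta=f(y_{k+1},w)-f(y_k,w)$ satisfies
\[
|\E_k\delta|+\E_k|\delta|^p\le C\Delta(1+|x_k|)^C.
\]
\end{enumerate}
\end{lemma}

Set $F(y,a)=e^{-\beta t}(q(y,a)-\theta\log\bpi(a|y))$, which lies in $\cC$. Part (iii) applied to $e^{-\beta t}J$, together with \eqref{eq:pide}, gives the usual performance-difference identity:
\begin{equation}\label{eq:pd}
\cE_K=\E\int_0^TF(Y_s,a(s))\,ds,\qquad\int_\cA F(y,a)\bpi(a|y)\,da=0.
\end{equation}

\section{Second-Order Execution Rules}\label{sec:rules}

\subsection{Policies on a box}

\begin{assumption}\label{as:box}
$\cA=[-1,1]^n$, and both $\bpi$ and $1/\bpi$ belong to $\cC$.
\end{assumption}

This holds for every Gibbs policy $\bpi\propto e^{Q(y,a)}$ with bounded $Q\in\cC$. It also allows the lower bound on the density to decay polynomially in $x$.

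Superscripts denote coordinates. Let $\bpi^i(\cdot|y,a^{<i})$ be the conditional density of $a^i$ given $a^1,\dots,a^{i-1}$. The transform of \cite{Ros},
\[
R^i_y(a)=-1+2\int_{-1}^{a^i}\bpi^i(u|y,a^{<i})\,du,\qquad i=1,\dots,n,
\]
is a bijection of $\cA$ that carries $\bpi(\cdot|y)$ to the uniform law. Let $G_y$ be its inverse.

Let $M=(S^2)^n$, where $S^2$ is the unit sphere of $\R^3$, and let $dg$ be the uniform probability on $M$. For $g,v\in M$, write $g\cdot v=(g^i\cdot v^i)_{i\le n}\in\cA$ and define
\[
\sa(y,v,g)=G_y(g\cdot v).
\]
The point $g$ will follow a schedule fixed in advance. The point $v$, which we call the \emph{phase}, will move so that the action stays the same when the state changes from $y$ to $y'$. To define this motion, let $\lambda^i(y,a)=(1-R^i_y(a)^2)/(1-(a^i)^2)$, extended continuously to $a^i=\pm1$. With $a=\sa(y,v,g)$, set
\begin{equation}\label{eq:V}
V^i(y';y,v,g)=R^i_{y'}(a)\,g^i+\sqrt{\frac{\lambda^i(y',a)}{\lambda^i(y,a)}}\,\big(v^i-(g^i\cdot v^i)g^i\big).
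\end{equation}

\begin{lemma}\label{lem:phase}
Under Assumption~\ref{as:box}, the following hold.
\begin{enumerate}
\item[(i)] The maps $\sa$ and $V$ belong to $\cC$, and $V$ takes values in $M$.
\item[(ii)] For every $(y,v)$, the image of $dg$ under $\sa(y,v,\cdot)$ is $\bpi(\cdot|y)$.
\item[(iii)] $V(y;y,v,g)=v$. If $v'=V(y';y,v,g)$, then
\[
\sa(y',v',g)=\sa(y,v,g),\qquad V(\cdot\,;y',v',g)=V(\cdot\,;y,v,g).
\]
\end{enumerate}
\end{lemma}

Given $g_0,\dots,g_{K-1}\in M$, let $g(s)=g_k$ on $(t_k,t_{k+1}]$. For a function $B$ on $M\times M$, put
\[
I_t(B)=\iint_{0<s<s'<t}B(g(s),g(s'))\,ds\,ds'.
\]
Call a function on $M$ or on $M\times M$ \emph{centered} if its integral in the first variable vanishes identically. Let $\|\cdot\|_*$ be the $C^{112n}$ norm. We have not tried to optimize this index.

\begin{lemma}\label{lem:schedule}
For every $K$ there is a schedule $g_0,\dots,g_{K-1}$, depending only on $n$ and $K$, such that all smooth centered $\phi$ and $B$ satisfy
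\[
\Big|\int_0^T\phi(g(s))\,ds\Big|\le C\Delta^2\|\phi\|_*,\qquad\sup_{t\le T}|I_t(B)|\le C\Delta^2\|B\|_*.
\]
Here $C$ depends only on $n$ and $T$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Execution of a policy on a box}\label{alg:box}
\begin{algorithmic}
\STATE \textbf{Inputs:} the policy $\bpi$, the schedule of Lemma~\ref{lem:schedule}, and any $v_0\in M$.
\FOR{$k=0,\dots,K-1$}
\STATE Apply $a_k=G_{y_k}(g_k\cdot v_k)$ on $(t_k,t_{k+1}]$.
\STATE Observe $y_{k+1}$ and set $v_{k+1}=V(y_{k+1};y_k,v_k,g_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:box}
Under Assumptions~\ref{as:model}, \ref{as:value} and \ref{as:box}, the model-free Algorithm~\ref{alg:box} satisfies
\[
|\cE_K|\le C\Delta^2
\]
for all $K\ge1$, with $C$ independent of $K$ and $v_0$.
\end{theorem}

\subsection{Gaussian policies}

\begin{assumption}\label{as:gauss}
$\cA=\R^n$ and $\bpi(\cdot|y)=\mathcal N(\mu(y),A(y)A(y)^\top)$, where $\mu,A,A^{-1}\in\cC$ and $|\mu|+|A|\le C(1+|x|)$. For every $y$, the function $q(y,\cdot)$ is a polynomial of degree at most two.
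\end{assumption}

The last condition holds whenever the improved policy, proportional to $e^{q/\theta}$, is again Gaussian. It also holds when $b$ and $\sigma$ are affine in $a$, the jumps are uncontrolled and $r$ is quadratic in $a$, however these depend on $x$. Section~\ref{sec:mv} gives an example with controlled jumps.

Define maps with values in $\R^n\times\operatorname{Sym}_n$ by
\[
H(\xi)=(\xi,\ \xi\xi^\top-I),\qquad\widehat H(y,a)=H\big(A(y)^{-1}(a-\mu(y))\big).
\]
Fix $\bar L\ge4n+1$. For $K\ge2n+1$, split $\{0,\dots,K-1\}$ into blocks of consecutive indices with lengths between $2n+1$ and $\bar L$. A \emph{template} for a block of length $L$ is a list $(\zeta_k)$ in $\R^n$, indexed by the block, that reads the same in both directions and satisfies
\[
\textstyle\sum\zeta_k=0,\qquad\sum\zeta_k\zeta_k^\top=LI.
\]
To obtain one, take $\lceil L/2\rceil$ points that span $\R^n$ affinely, complete the list by reflection, and standardize its mean and covariance. For $n=1$, an example is $(1,-1,-1,1)$.

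\begin{algorithm}[ht]
\caption{Execution of a Gaussian policy}\label{alg:gauss}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\mu$, $A$, and blocks with templates. Set $S_0=0\in\R^n\times\operatorname{Sym}_n$.
\FOR{each block, with first index $l$ and length $L$}
\STATE Set $c=(c',c'')=-S_l/\max\{1,|S_l|\}$.
\FOR{$k=l,\dots,l+L-1$}
\STATE Set $\xi_k=c'/L+\big(I+c''/L-c'(c')^\top/L^2\big)^{1/2}\zeta_k$.
\STATE Apply $a_k=\mu(y_k)+A(y_k)\xi_k$ on $(t_k,t_{k+1}]$.
\STATE Observe $y_{k+1}$ and set $S_{k+1}=S_k+\frac12\big(\widehat H(y_k,a_k)+\widehat H(y_{k+1},a_k)\big)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:gauss}, $S_k$ records the accumulated error in the first two moments of the standardized action. Since $|c|\le1$ and $L\ge3$, the matrix under the square root has spectrum in $[1/2,3/2]$. Direct computation gives, on each block,
\begin{equation}\label{eq:block}
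\textstyle\sum_kH(\xi_k)=c,\qquad|\xi_k|+|\zeta_k|\le C,\qquad|\xi_k-\zeta_k|\le C|c|.
\end{equation}
Thus each block cancels the recorded error, up to one unit. The error caused by a large jump is removed over several blocks.

\begin{theorem}\label{thm:gauss}
Under Assumptions~\ref{as:model}, \ref{as:value} and \ref{as:gauss}, the model-free Algorithm~\ref{alg:gauss} satisfies
\[
|\cE_K|\le C\Delta^2
\]
for all $K\ge2n+1$. The constant depends on the blocks and templates only through $\bar L$.
\end{theorem}

\begin{remark}
The phase $v_0$ and the templates may be drawn at random, independently of the system noise. Because the constants are uniform, both theorems then hold conditionally on every outcome of the draw. For independent sampling, the conditional bound of \cite{JOZ} has order $1/2$.
\end{remark}

\section{Application: Mean--Variance Portfolio Selection}\label{sec:mv}

In the market of \citet[Section 5]{GLZ}, discounted wealth follows
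\[
dX_s=a(s)\Big(\sigma\rho\,ds+\sigma\,dW_s+\int_\R(e^z-1)\widetilde N(ds,dz)\Big).
\]
Suppose that $\int_{z>1}e^{pz}\nu(dz)<\infty$ for all $p$, as in Merton's model. Then Assumption~\ref{as:model} holds with $\kappa(z)=|e^z-1|$. Take $r=0$, $\beta=0$ and $h(x)=-(x-\omega)^2$, where $\omega$ is the Lagrange multiplier. The policies used in their q-learning algorithm have the form
\[
\bpi(\cdot|t,x)=\mathcal N\big(-\phi(x-\omega),\Sigma(t)\big),
\]
with $\phi\in\R$ and $\Sigma$ smooth and positive.

Let $\bar\sigma^2=\sigma^2+\int(e^z-1)^2\nu(dz)$ and $f(t)=\exp((\bar\sigma^2\phi^2-2\sigma\rho\phi)(T-t))$. Substitution shows that \eqref{eq:pide} is solved by
\[
J(t,x)=-f(t)(x-\omega)^2+\int_t^T\Big(\frac\theta2\log(2\pi e\Sigma(u))-\bar\sigma^2\Sigma(u)f(u)\Big)du,
\]
and that $q=\partial_tJ-2\sigma\rho f(t)(x-\omega)a-\bar\sigma^2f(t)a^2$. If instead $\theta=0$ and $h(x)=x-\omega$, the solution is $e^{-\sigma\rho\phi(T-t)}(x-\omega)$, and $q$ is affine in $a$. Theorem~\ref{thm:gauss} applies to each of these criteria, with the same control. This proves the following result.

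\begin{proposition}
Under Algorithm~\ref{alg:gauss}, the regularized objective, the mean of terminal wealth and the variance of terminal wealth each differ from their exploratory values by $O(\Delta^2)$.
\end{proposition}

Independent sampling gives $\E[X_T-\omega]=(x_0-\omega)(1-\sigma\rho\phi\Delta)^K$. Its error in the mean therefore has exact order $\Delta$ whenever $\sigma\rho\phi(x_0-\omega)\ne0$.

\section{Lower Bounds}\label{sec:lower}

In this section $T=1$, $\beta=0$, $h=0$ and $x_0=0$, while $\theta\ge0$ is arbitrary.

\subsection{Optimality of order two}

The two examples below satisfy the hypotheses of Theorems~\ref{thm:box} and \ref{thm:gauss}, respectively.

\begin{proposition}\label{prop:opt}
Let $\sigma=0$ and $\gamma_i=0$.
\begin{enumerate}
\item[(i)] Let $d=2$, $\cA=[-1,1]$, $\bpi\equiv1/2$, $b=(\cos\pi a,\sin\pi a)$ and $r=-|x|^2$. Every grid control has $\cE_K\le-\Delta^2/12$. Independent sampling has $\cE_K=-\Delta/2+\Delta^2/6$.
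\item[(ii)] Let $d=1$, $\bpi=\mathcal N(0,1)$ and $b=a$. Every grid control has $|\cE_K|\ge\Delta^2/26$ for at least one of the rewards $r=0$, $r=x^2$ and $r=a^2$.
\end{enumerate}
\end{proposition}

\subsection{Effects of jumps}

After a large jump, the agent may be holding an action that the policy almost never takes in the new state. She cannot compensate by taking it less often later. The next result makes this obstruction precise.

\begin{theorem}\label{thm:jump}
Let $X$ be an uncontrolled compound Poisson process with rate one and standard exponential jumps. Let the policy be either
\[
\text{(a)}\quad\bpi(\cdot|x)=\mathcal N(x,1)\ \text{on }\R,\qquad\text{or}\qquad\text{(b)}\quad\bpi(a|x)\propto e^{x^2a}\ \text{on }[-1,1].
\]
For every sequence of grid controls, indexed by $K$, there is a smooth reward $r(x,a)$, bounded with all its derivatives, such that
\[
\limsup_{K\to\infty}\Delta^{-1-\varepsilon}|\cE_K|=\infty\qquad\text{for every }\varepsilon>0.
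\]
\end{theorem}

Here $J(t,x)=\int_0^{1-t}\E\,\varphi(x+X_s)\,ds$, where $\varphi=\int(r-\theta\log\bpi)\bpi\,da\in\cC$. Assumptions~\ref{as:model} and \ref{as:value} hold, as do the hypotheses of Theorem 5 of \cite{GLZ}. Example (a) satisfies Assumption~\ref{as:gauss} except that $q$ need not be quadratic. Example (b) satisfies Assumption~\ref{as:box} except that $1/\bpi\notin\cC$. Hence neither condition can be deleted, whichever model-free rule is used.

\section{Conclusions}\label{sec:concl}

For two standard classes of policies, an agent who knows nothing about the environment can reproduce the exploratory value to second order on a uniform grid, and this order is optimal. Outside these classes, jumps can restore the first-order barrier.

Several questions remain. The Gaussian rule is explicit, but the schedule in Lemma~\ref{lem:schedule} rests on an existence theorem for spherical designs, and our constants for it are large. We have not determined the minimal smoothness, nor treated arbitrary grids or Gaussian policies with general q-functions in pure diffusion models. Our results concern the execution of a given policy. Their effect on the convergence of learning algorithms is left open.

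\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:basic}]
(i) The jump integrand in $\cL^af$ equals $\int_0^1(1-u)\gamma_i^\top\partial_x^2f(t,x+u\gamma_i,w)\gamma_i\,du$. Each of its derivatives in $(y,a,w)$ is bounded by a polynomial in $(|x|,|a|,|w|)$ times $\kappa_i^2+\kappa_i^{p'}$, for some $p'\ge2$. We may therefore differentiate under the $\nu_i$-integral, and (i) follows.

(ii) The coefficients are locally Lipschitz and grow linearly, so \eqref{eq:sde} has a unique solution, constructed step by step. Let $Z=\int\alpha\,dW+\sum_i\iint\alpha_i\,d\widetilde N_i$ start from zero at $t_k$. The inequality of \citet[Theorem 2.11]{Kunita}, followed by H\"older's inequality in time, gives
\begin{equation}\label{eq:kunita}
\E_k\sup_{t_k\le u\le s}|Z_u|^p\le C\,\E_k\int_{t_k}^s\Big(|\alpha|^p+\sum_i\big(\|\alpha_i\|_{L^2(\nu_i)}^p+\|\alpha_i\|_{L^p(\nu_i)}^p\big)\Big)du.
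\end{equation}
For $u>t_k$ we have $|a(u)|\le C(1+\sup_{[t_k,u]}|X|)$. Now (ii) follows from \eqref{eq:kunita}, localization and Gronwall's inequality, as in \citet[Proposition 2]{GLZ}.

(iii) Apply It\^o's formula to $f(Y_s,w)$. The drift and Brownian integrands are bounded by a polynomial in $\sup_{s\ge t_k}|X_s|$. The $i$th jump integrand is bounded by such a polynomial times $\kappa_i+\kappa_i^{p'}$. By (ii) and \eqref{eq:kunita}, the stochastic integrals are martingales and the bounds on $\delta$ hold.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:phase}]
Let $\cC_+$ consist of the positive functions that lie in $\cC$ together with their reciprocals. Equivalently, these are the functions in $\cC$ with an inverse-polynomial lower bound. All their real powers lie in $\cC_+$. The marginal densities of $\bpi$ belong to $\cC_+$, and hence so do their ratios $\bpi^i$.

The map $R_y$ is triangular, and $R^i_y$ increases from $-1$ to $1$ in $a^i$ with derivative $2\bpi^i$. So $R_y$ is a diffeomorphism of $\cA$ with Jacobian $2^n\bpi(a|y)$, and it carries $\bpi(\cdot|y)$ to the uniform law. Repeated differentiation of $R_y(G_y(u))=u$ shows that $G\in\cC$. Suppressing the conditioning variables, we also have
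\[
\lambda^i(y,a)=4\int_0^1\bpi^i\big(-1+u(1+a^i)\big)du\int_0^1\bpi^i\big(1-u(1-a^i)\big)du.
\]
Thus $\lambda^i\in\cC_+$, and $\sa,V\in\cC$.

Let $a=\sa(y,v,g)$, so that $g^i\cdot v^i=R^i_y(a)$. The vector $v^i-(g^i\cdot v^i)g^i$ is orthogonal to $g^i$ and has squared length $\lambda^i(y,a)(1-(a^i)^2)$. Hence
\[
|V^i|^2=R^i_{y'}(a)^2+\lambda^i(y',a)(1-(a^i)^2)=1,
\]
which proves (i). By Archimedes' theorem, $g^i\cdot v^i$ is uniform on $[-1,1]$ when $g^i$ is uniform on $S^2$. This proves (ii).

Setting $y'=y$ in \eqref{eq:V} gives $V=v$. For general $y'$ we have $g\cdot v'=R_{y'}(a)$, so $\sa(y',v',g)=a$. Consequently $V^i(y'';y',v',g)$ and $V^i(y'';y,v,g)$ have the same component along $g^i$. Their orthogonal components agree because the square-root factors telescope. This proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:schedule}]
Degree means total degree. We use two known results.

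First, by \citet[Theorem 1]{BRV}, there is $c_0\ge1$ with the following property. For all integers $\tau\ge1$ and $m\ge c_0\tau^3$, there are $m$ points of $S^3$ over which every polynomial of degree at most $2\tau$ averages to its mean on $S^3$. The quaternion map $S^3\to SO(3)$ has quadratic entries and carries the uniform law to Haar measure. Taking products, we obtain a list of $m^n$ elements of $SO(3)^n$ that averages exactly every polynomial of degree at most $\tau$ in the matrix entries. We call this list a $\tau$-\emph{design}.

Second, we use the multivariate Jackson theorem (see \citealp{BBL}). A $C^k$ function supported in a fixed cube is approximated on that cube, by a polynomial of degree at most $\tau$, within $C\tau^{-k}$ times its $C^k$ norm. Extend a centered $B$ from $M\times M$ to $\R^{6n}$ by radial projections and a cutoff. Approximate it, and then subtract the mean in the first variable. This yields a centered polynomial $B^{(\tau)}$ of degree at most $\tau$ with
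\begin{equation}\label{eq:jackson}
\|B-B^{(\tau)}\|_\infty\le C\tau^{-112n}\|B\|_*
\end{equation}
on $M\times M$. The same holds for centered functions on $M$.

\smallskip\noindent(1) \emph{Nested words.} Put $\tau_j=2^{2^j}$, and fix a base equal to $2$ or $3$. Let $m_j$ be the least power of the base that is at least $c_0\tau_j^3$, and let $\mathcal D_j$ be a $\tau_j$-design of size $m_j^n$.

A \emph{word} is a finite list of points of $M$, and $SO(3)^n$ acts on it pointwise. Let $w_0$ consist of one point. For $j\ge1$, let $w_j$ be the concatenation of the words $\Gamma w_{j-1}$, $\Gamma\in\mathcal D_j$. A \emph{$j$-word} is a rotated copy of $w_j$, for either base. Since $\prod_{i=1}^j\tau_i\le\tau_j^2$, its length is at most
\[
(3c_0)^{nj}\tau_j^{6n}\le\Lambda_j:=C_1\tau_j^{7n},
\]
where $C_1$ depends only on $n$.

Let $P$ be a centered polynomial on $M$ of degree at most $\tau_j$. For every $g$, the design property gives $\sum_{\Gamma\in\mathcal D_j}P(\Gamma g)=0$. This class of polynomials is invariant under rotations. Therefore
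\begin{equation}\label{eq:first}
\text{$P$ sums to zero over every $j$-word.}
\end{equation}

\noindent(2) \emph{Double sums.} For a word $w=(u_1,\dots,u_L)$, put
\[
\mathcal I_w(P)=\sum_{k<l}P(u_k,u_l)+\frac12\sum_kP(u_k,u_k).
\]
Let $P$ be a centered polynomial on $M\times M$ of degree at most $\tau_j$. We claim that
\begin{equation}\label{eq:second}
\mathcal I_w(P)=0\quad\text{for every $(j+1)$-word $w$.}
\end{equation}
By rotation invariance we may take $w=w_{j+1}$. Pairs lying in different copies of $w_j$ contribute zero, by \eqref{eq:first} in the first variable. By the design property, the remaining pairs contribute $m_{j+1}^n\mathcal I_{w_j}(\bar P)$, where
\[
\bar P(g,g')=\int_{SO(3)^n}P(\Gamma g,\Gamma g')\,d\Gamma.
\]
Any two points of $S^2$ are exchanged by a half-turn, so $\bar P$ is symmetric. Hence $\mathcal I_{w_j}(\bar P)=\frac12\sum_{k,l}\bar P(u_k,u_l)$, with both indices running over $w_j$. Since $\bar P$ is centered and has degree at most $\tau_j$, this vanishes by \eqref{eq:first}.

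\smallskip\noindent(3) \emph{The schedule.} If $K<\Lambda_2^2$, any schedule works after enlarging $C$. Otherwise, let $j_*\ge2$ be the largest $j$ with $\Lambda_j^2\le K$. The two versions of $w_{j_*}$ have coprime lengths whose product is at most $K$. So $K$ is a nonnegative integer combination of these lengths. Take as schedule a corresponding concatenation. It is a concatenation of $j$-words for every $j\le j_*$. Moreover, $K<\Lambda_{j_*+1}^2=C_1^2\tau_{j_*-1}^{56n}$, so
\begin{equation}\label{eq:top}
\tau_{j_*-1}^{-112n}\le C\Delta^2.
\end{equation}
The estimate for $\phi$ follows from \eqref{eq:jackson}, \eqref{eq:first} and \eqref{eq:top}.

Now let $P$ be as in (2), with $1\le j<j_*$. In $I_t(P)$, pairs of times in different $(j+1)$-words contribute zero by \eqref{eq:first}, because the earlier time ranges over complete words. Pairs within a completed word contribute zero by \eqref{eq:second}. At most one incomplete word remains, so
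\[
|I_t(P)|\le\Delta^2\Lambda_{j+1}^2\|P\|_\infty.
\]
With $B_j=B^{(\tau_j)}$, write $B=B_1+\sum_{j=2}^{j_*-1}(B_j-B_{j-1})+(B-B_{j_*-1})$. Then
\[
|I_t(B)|\le C\|B\|_*\Big(\Delta^2\Lambda_2^2+\Delta^2\sum_{j\ge2}\Lambda_{j+1}^2\tau_{j-1}^{-112n}+\tau_{j_*-1}^{-112n}\Big).
\]
The series equals $C_1^2\sum_{j\ge1}\tau_j^{-56n}$ and converges. Together with \eqref{eq:top}, this proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:box}]
Interpolate the phase by $v(s)=V(Y_s;y_k,v_k,g_k)$ on $[t_k,t_{k+1}]$. By Lemma~\ref{lem:phase}(iii), the definitions agree at grid points, and
\begin{equation}\label{eq:nolag}
a(s)=\sa(Y_s,v(s),g(s)),\qquad0<s\le T.
\end{equation}
For $f(y,v)\in\cC$, define
\[
\cB_gf(y,v)=\cL^{\sa(y,v,g)}\big[y'\mapsto f(y',V(y';y,v,g))\big](y).
\]
By Lemmas~\ref{lem:basic}(i) and \ref{lem:phase}(i), this belongs to $\cC$, jointly in $(y,v,g)$ and any parameters of $f$.

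Apply Lemma~\ref{lem:basic}(iii) on $[t_k,t_{k+1}]$ to the function $y'\mapsto f(y',V(y';y_k,v_k,g_k))$. By Lemma~\ref{lem:phase}(iii), for every $u$ in this interval the function coincides with $y'\mapsto f(y',V(y';Y_u,v(u),g_k))$. In view of \eqref{eq:nolag}, its drift at time $u$ is $\cB_{g_k}f(Y_u,v(u))$. Summing over the steps gives
\begin{equation}\label{eq:dynkin}
\E f(Y_s,v(s))=\E f(Y_T,v(T))-\int_s^T\E\,\cB_{g(u)}f(Y_u,v(u))\,du.
\end{equation}

Define
\begin{gather*}
f_0(y,v;g)=F(y,\sa(y,v,g)),\\
f_1(\cdot\,;g,g')=\cB_{g'}f_0(\cdot\,;g),\qquad f_2(\cdot\,;g,g',g'')=\cB_{g''}f_1(\cdot\,;g,g').
\end{gather*}
By \eqref{eq:pd} and Lemma~\ref{lem:phase}(ii), $\int f_0(y,v;g)\,dg=0$ for all $(y,v)$. The operators $\cB_{g'}$ and $\cB_{g''}$ commute with integration in $g$, by Fubini's theorem and the bounds in the proof of Lemma~\ref{lem:basic}(i). So $f_1$ and $f_2$ also integrate to zero in $g$.

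It follows that the deterministic functions $\Phi_j(s;\cdot)=\E f_j(Y_s,v(s);\cdot)$ on $M^{j+1}$ have mean zero in their first variable. Since $f_j\in\cC$ and $M$ is compact, Lemma~\ref{lem:basic}(ii) bounds their $C^{112n}$ norms uniformly in $s$, $K$ and $v_0$.

By \eqref{eq:pd} and \eqref{eq:nolag}, $\cE_K=\int_0^T\Phi_0(s;g(s))\,ds$. The schedule is deterministic, so we may apply \eqref{eq:dynkin} to $f_0(\cdot\,;g(s))$ and then to $f_1(\cdot\,;g(s),g(s'))$. This gives
\begin{align*}
\cE_K&=\int_0^T\Phi_0(T;g(s))\,ds-\iint_{0<s<s'<T}\Phi_1(s';g(s),g(s'))\,ds\,ds'\\
&=\int_0^T\Phi_0(T;g(s))\,ds-I_T\big(\Phi_1(T;\cdot,\cdot)\big)+\int_0^TI_u\big(\Phi_2(u;\cdot,\cdot,g(u))\big)\,du.
\end{align*}
Each of the three terms is $O(\Delta^2)$ by Lemma~\ref{lem:schedule}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gauss}]
By \eqref{eq:block}, $|a_k|\le C(1+|x_k|)$, so Lemma~\ref{lem:basic} applies. The function $\xi\mapsto F(y,\mu(y)+A(y)\xi)$ is quadratic and has mean zero under $\mathcal N(0,I)$. Hence
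\[
F(y,a)=\langle\psi(y),\widehat H(y,a)\rangle
\]
for some $\psi\in\cC$. Put $H_k=H(\xi_k)=\widehat H(y_k,a_k)$ and $\eta_k=\frac12(\widehat H(y_{k+1},a_k)-H_k)$. Then $S_{k+1}=S_k+H_k+\eta_k$. By Lemma~\ref{lem:basic}(iii), for $p\ge2$,
\begin{equation}\label{eq:eta}
|\E_k\eta_k|+\E_k|\eta_k|^p+\E_k|x_{k+1}-x_k|^p\le C\Delta(1+|x_k|)^C.
\end{equation}

Number the blocks from $0$. Let $D_j$ be the value of $S$ at the start of block $j$, and let $c_j$ be the vector $c$ of that block. Let $\bar\eta_j$ be the sum of $\eta_k$ over the block, and put $U_j=D_j+c_j$. With $U_{-1}=\bar\eta_{-1}=0$, \eqref{eq:block} gives
\begin{equation}\label{eq:queue}
D_j=U_{j-1}+\bar\eta_{j-1},\qquad|U_j|=(|D_j|-1)^+.
\end{equation}
Likewise, $S_K=U_j+\bar\eta_j$ for the last block $j$.

\smallskip\noindent(1) \emph{Weighted estimates.} Let $\Xi_k=1+\max_{i\le k}|x_i|+\sum_{i<k}|\eta_i|^2$ and $\Xi=\Xi_K$. We show that for every integer $p\ge2$,
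\begin{equation}\label{eq:weighted}
\E\,\Xi^p\le C,\qquad\E[\Xi^p|\eta_k|^2]\le C\Delta,\qquad\E\big[\Xi^p(|U_j|+|U_j|^2)\big]\le C\Delta.
\end{equation}
Let $Q=\sum_{i\ge k}|\eta_i|^2$, which has finite moments by \eqref{eq:eta}. Apply $(u+u')^p-u^p\le C(u^{p-1}u'+(u')^p)$ to its partial sums, and condition each term on $\mathcal F_{t_i}$. We obtain
\[
\E_kQ^p\le C\,\E_k\Big[Q^{p-1}\sum_{i\ge k}\E_i|\eta_i|^2\Big]+C\sum_{i\ge k}\E_k|\eta_i|^{2p}.
\]
Young's inequality, \eqref{eq:eta} and Lemma~\ref{lem:basic}(ii) give $\E_kQ^p\le C(1+|x_k|)^C$. Thus $\E_k\Xi^p\le C\,\Xi_k^{p'}$ for some $p'\ge1$ independent of $k$ and $K$. Taking $k=0$ proves the first bound in \eqref{eq:weighted}.

Next, $\E[\Xi^p|\eta_k|^2]\le C\,\E[\Xi_{k+1}^{p'}|\eta_k|^2]$. Since $\Xi_{k+1}\le\Xi_k+|x_{k+1}-x_k|+|\eta_k|^2$, we have
\[
\Xi_{k+1}^{p'}|\eta_k|^2\le C\big(\Xi_k^{p'}|\eta_k|^2+|x_{k+1}-x_k|^{p'+2}+|\eta_k|^{p'+2}+|\eta_k|^{2p'+2}\big).
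\]
The second bound now follows from \eqref{eq:eta} and the first bound.

Finally, \eqref{eq:queue} and the inequality $u-1\le(u^2-1)/2$ give
\[
|U_j|\le\big(|U_{j-1}|+\tfrac12(|\bar\eta_{j-1}|^2-1)\big)^+.
\]
Fix $j$, and put $Q_m=\sum_{i=j-m}^{j-1}|\bar\eta_i|^2$, so that $Q_m\le\bar L\,\Xi$. Iterating from $U_0=0$, we find
\[
2|U_j|\le\max_{0\le m\le j}(Q_m-m)\le\sum_{m=1}^jQ_m\Big(\frac{Q_m}m\Big)^3\le C\,\Xi^3\sum_{m=1}^j\frac{Q_m}{m^3}.
\]
The second bound gives $\E[\Xi^{p+3}Q_m]\le Cm\Delta$, and hence $\E[\Xi^p|U_j|]\le C\Delta$. The first inequality in the last display also gives $|U_j|\le\bar L\,\Xi$. Since $p$ is arbitrary, \eqref{eq:weighted} follows.

\smallskip\noindent(2) \emph{Remainders.} Call $Z$ a \emph{remainder at $k$} if it is a linear combination, with deterministic coefficients in $[0,1]$, of at most two of the $U_j$ and of the $\eta_i$ with $|i-k|\le2\bar L$. For such $Z$, and any $\phi\in\cC$ with values in $\R^n\times\operatorname{Sym}_n$, we claim that
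\begin{equation}\label{eq:rem}
\E[\Xi^p|Z|^2]\le C\Delta,\qquad|\E\langle\phi(y_k),Z\rangle|\le C\Delta.
\end{equation}
The first bound, and the contribution of the $U_j$ to the second, follow from \eqref{eq:weighted}. For $\eta_i$, write
\[
\E\langle\phi(y_k),\eta_i\rangle=\E\langle\phi(y_i),\E_i\eta_i\rangle+\E\langle\phi(y_k)-\phi(y_i),\eta_i\rangle.
\]
The first term is $O(\Delta)$ by \eqref{eq:eta}. In the second, both factors have $L^2$ norm $O(\sqrt\Delta)$ by Lemma~\ref{lem:basic}. This proves \eqref{eq:rem}. The bound is uniform over functions $\phi=\chi(\cdot,\zeta)$, with $\chi\in\cC$ fixed and $\zeta$ in a bounded set.

Put $\bar S_k=S_k+\frac12H_k$, which is $\mathcal F_{t_k}$-measurable. For $k$ in block $j$, \eqref{eq:block} and \eqref{eq:queue} give $\bar S_k=o_k+Z_k$, where
\[
o_k=\frac12\Big(\sum_{i<k}H_i-\sum_{i>k}H_i\Big),\qquad Z_k=\frac12(U_{j-1}+\bar\eta_{j-1}+U_j)+\sum_{i<k}\eta_i,
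\]
and the sums are restricted to the block. Here $Z_k$ is a remainder at $k$. The vector $o_k$ is bounded and is known at the start of the block. Reflection of the block preserves $\xi_k$ and changes the sign of $o_k$.

\smallskip\noindent(3) \emph{Summation by parts.} By Lemma~\ref{lem:basic}, applied twice, $s\mapsto\E F(Y_s,a_k)$ has a uniformly bounded second derivative on $[t_k,t_{k+1}]$. The trapezoidal rule gives
\[
\E\int_{t_k}^{t_{k+1}}F(Y_s,a_k)\,ds=\Delta\,\E\big[\langle\psi(y_k),\bar S_k-S_k\rangle+\langle\psi(y_{k+1}),S_{k+1}-\bar S_k\rangle\big]+O(\Delta^3).
\]
Let $\chi(y,\xi)$ be $\cL^a\psi(y)$ evaluated at $a=\mu(y)+A(y)\xi$. Then $\chi\in\cC$, and the same lemma gives
\[
\big|\E_k[\psi(y_{k+1})-\psi(y_k)]-\Delta\chi(y_k,\xi_k)\big|\le C\Delta^2(1+|x_k|)^C.
\]
By (2), $\bar S_k$ is bounded in $L^2$. Summing over $k$ and using \eqref{eq:pd}, we obtain
\begin{equation}\label{eq:parts}
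\cE_K=\Delta\,\E\langle\psi(y_K),S_K\rangle-\Delta^2\sum_{k<K}\E\langle\chi(y_k,\xi_k),o_k+Z_k\rangle+O(\Delta^2).
\end{equation}
The first term is $O(\Delta^2)$ because $S_K$ is a remainder at $K$. It remains to show that each block contributes $O(\Delta)$ to the sum.

Let $l$ be the first index of block $j$. The variables $\xi_k$ and $o_k$ are bounded and $\mathcal F_{t_l}$-measurable. Lemma~\ref{lem:basic}(iii) therefore gives
\[
\E\langle\chi(y_k,\xi_k),o_k\rangle=\E\langle\chi(y_l,\xi_k),o_k\rangle+O(\Delta).
\]
The terms $\langle\chi(y_l,\xi_k),o_k\rangle$ sum to zero over the block, by reflection.

For the terms with $Z_k$, \eqref{eq:block} gives $|\chi(y_k,\xi_k)-\chi(y_k,\zeta_k)|\le C\,\Xi^C|D_j|$, and $D_j$ is a remainder at $k$. By \eqref{eq:rem} and the Cauchy--Schwarz inequality,
\[
|\E\langle\chi(y_k,\xi_k),Z_k\rangle|\le|\E\langle\chi(y_k,\zeta_k),Z_k\rangle|+C\,\E\big[\Xi^C|D_j||Z_k|\big]\le C\Delta.
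\]
Hence the sum in \eqref{eq:parts} is $O(1)$, which proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:opt}]
In both examples, $X$ moves with constant velocity $b(a_k)$ during step $k$. Expanding about the midpoint of the step gives
\begin{equation}\label{eq:line}
\int_{t_k}^{t_{k+1}}|X_s|^2ds\ge\frac{\Delta^3}{12}|b(a_k)|^2.
\end{equation}
The averaged drift is zero, so the exploratory state stays at the origin.

In (i), the entropy term is constant and $|b|=1$. Hence $\cE_K=-\E\int_0^1|X_s|^2ds\le-\Delta^2/12$. Under independent sampling, $\E|X_s|^2=k\Delta^2+(s-t_k)^2$ on step $k$. This integrates to $\Delta/2-\Delta^2/6$.

In (ii), let $e_0,e_1,e_2$ be the errors for the three rewards, and let $\bar e=\max_i|e_i|$. Then
\[
e_1-e_0=\E\int_0^1X_s^2\,ds,\qquad e_2-e_0=\E\int_0^1a(s)^2ds-1.
\]
By \eqref{eq:line}, $2\bar e\ge\Delta^2(1-2\bar e)/12$. Since $\Delta\le1$, it follows that $\bar e\ge\Delta^2/26$.
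\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:jump}]
Write $\cE_K(r)$ for the error under reward $r$, and put $\varepsilon_K=K^{-1}e^{-7\sqrt{\log K}}$. It suffices to find $r$ in the Fr\'echet space $C_b^\infty(\R\times\cA)$ for which $\cE_K(r)/\varepsilon_K$ is unbounded. Suppose there is none. With $\tilde r(x)=\int r(x,a)\bpi(a|x)\,da$, the maps
\[
\Psi_K(r):=\cE_K(r)-\cE_K(0)=\E\int_0^1\big(r(X_s,a(s))-\tilde r(X_s)\big)ds
\]
are continuous and linear, and the family $\Psi_K/\varepsilon_K$ is pointwise bounded. By the Banach--Steinhaus theorem,
\begin{equation}\label{eq:BS}
\Psi_K(r_K)=O(\varepsilon_K)\quad\text{for every bounded sequence $(r_K)$ in $C_b^\infty$.}
\end{equation}

Choose a smooth $\vartheta:\R\to[0,1]$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[0,\infty)$. Let $u=1+3\sqrt{\log K}$. For $s\in(t_k,t_{k+1}]$, conditionally on $\mathcal F_{t_k}$, there is exactly one jump in $(t_k,s]$ with probability at least $(s-t_k)/e$. Its size is then standard exponential.

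In case (a), take $r_K=\vartheta(x-a-u)+\vartheta(a-x-u)$. The Gaussian tail bound gives $\tilde r_K\le2K^{-9/2}$. A standard exponential variable falls outside any given interval of length $2u$ with probability at least $e^{-2u}$. Hence $|X_s-a_k|\ge u$ with probability at least $(s-t_k)e^{-1-2u}$, and
\[
\Psi_K(r_K)\ge\frac{\Delta}{2e}e^{-2u}-2K^{-9/2}.
\]
This contradicts \eqref{eq:BS}.

In case (b), take $r_K=\vartheta(x-u)\vartheta(-a)$. Comparison with the interval $[3/4,1]$ shows that $\bpi(\cdot|x)$ gives $[-1,1/2]$ mass at most $6e^{-x^2/4}$. So $\tilde r_K\le6K^{-9/4}$. Since $X\ge0$, a jump of size at least $u$ makes $\vartheta(X_s-u)=1$. Therefore
\[
\Psi_K(r_K)\ge\frac{\Delta}{2e}e^{-u}\cdot\frac1K\sum_{k<K}\E\,\vartheta(-a_k)-6K^{-9/4}.
\]
By \eqref{eq:BS} for the fixed reward $\vartheta(-a)$, the average on the right converges to
\[
\E\int_0^1\!\int_\cA\vartheta(-a)\bpi(a|X_s)\,da\,ds>0.
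\]
This again contradicts \eqref{eq:BS}.
\end{proof}

\end{document}
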